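\documentclass[letterpaper,11pt]{article}
\usepackage[in]{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{definition*}{Definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CD}{\mathtt{CD}}
\newcommand{\LD}{\mathtt{LD}}
\newcommand{\VC}{\mathtt{VC}}
\newcommand{\rk}{\mathtt{rk}}
\newcommand{\mult}{\mathtt{mult}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Nat}{\mathbb{N}}

\title{Sharper Clique Bounds for Contradiction Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
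\maketitle

\begin{abstract}
Alon, Moran, Schefler, and Yehudayoff characterized approximate private learnability by a dichotomy for the clique numbers $\omega_m$ of the contradiction graphs of a class: either $\omega_m=2^m$ for all $m$, or $\omega_m\le(2m+1)^d$, where $d$ is the Littlestone dimension. They deduced that the clique dimension is $O(d\log d)$ and asked whether it is $O(d)$.

We prove that $\omega_m\le(2700\,vm/d)^d$ for all $m\ge d$, where $v$ is the VC dimension. For bounded~$v$ this is optimal up to the constant in the base. It follows that the clique dimension is $O(d\log(2v))$, which answers the question for classes of bounded VC dimension. The same bound on the clique dimension holds when $v$ only bounds the VC dimension that remains after $d$ positive examples. We also determine the order of growth on the polynomial side of the dichotomy: $\omega_m=\Theta(m^k)$ for an integer $k$. The question for general classes remains open.
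\end{abstract}

\section{Introduction}

Some concept classes are easy to learn, and yet cannot be learned under differential privacy (DP)~\cite{DMNS06}. Ordinary PAC learning requires a finite VC dimension, whereas approximate DP learning is possible exactly when the Littlestone dimension is finite~\cite{ABLMM22}. Alon, Moran, Schefler, and Yehudayoff~\cite{AMSY24} expressed this boundary, as well as the one for pure DP, in terms of a single sequence of graphs.

\begin{tcolorbox}[colback=white,arc=0mm,boxrule=0.5pt]
\begin{definition*}[Contradiction Graph~\cite{AMSY24}]
For a class $\H\subseteq\{0,1\}^\X$, the graph $G_m(\H)$ has a vertex for each $\H$-realizable sequence of $m$ labeled examples. Two sequences are adjacent if some point receives the label $0$ in one of them and the label $1$ in the other.
\end{definition*}
\end{tcolorbox}

Write $\omega_m$ for the clique number of $G_m(\H)$. The \emph{clique dimension} $\CD(\H)$ is the supremum of the $m$ with $\omega_m=2^m$. It is shown in~\cite{AMSY24} that $\omega_m=2^m$ for all $m$ unless $\H$ is approximately DP learnable, in which case its Littlestone dimension $d$ satisfies
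\begin{equation}\label{eq:old}
\omega_m\le(2m+1)^d
\qquad\text{and}\qquad
d\le\CD(\H)\le\max\{2d\log d,\,300\}.
\end{equation}
The first inequality resembles the Sauer--Shelah--Perles (SSP) bound $(em/d)^d$, but it lacks the division by $d$. This missing factor is the source of the logarithm in the second inequality, and it is asked in~\cite{AMSY24} whether $\CD(\H)=\Theta(d)$. We study the underlying extremal problem:
\begin{center}
\emph{How many pairwise contradicting datasets can a privately learnable class realize?}
\end{center}

The answer is known for cliques formed by branches of one decision tree. Bhaskar~\cite{Bha21} showed that these obey the SSP bound and that their growth exponent is an integer. General cliques need not come from trees. In extremal set theory they are called weakly cross-intersecting set-pair systems. Tuza~\cite{Tuz87} bounded their size in terms of the numbers of positive and negative examples in each dataset, but the Littlestone dimension limits neither number. More recently, Campbell, Ibaibarriaga, and Reyzin~\cite{CIR26} proved that the VC and Littlestone dimensions can be recovered from the contradiction graphs, using configurations with more structure than a clique. To our knowledge, \eqref{eq:old} has remained the best bound for cliques themselves.

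\paragraph{Our Contribution.}
Let $\H$ have Littlestone dimension $1\le d<\infty$ and VC dimension $v$. Recall that $v\le d$.
\begin{enumerate}
\item We replace the loss of $d$ in~\eqref{eq:old} by a loss of $v$:
\begin{itemize}
\item[(i)] $\omega_m\le(2700\,vm/d)^d$ for every $m\ge d$.
\item[(ii)] $\CD(\H)=O(d\log(2v))$.
\end{itemize}
For bounded $v$, this gives the optimal form $(\Theta(m/d))^d$ of the clique bound and shows that $\CD(\H)=\Theta(d)$.
\item Item (ii) still holds if $v\ge1$ only bounds the VC dimension that is left after $d$ distinct positive examples. This gives $\CD(\H)=\Theta(d)$ for some classes whose VC dimension equals~$d$, such as graphs of polynomials.
\item The polynomial side of the dichotomy has only integer growth rates: $\omega_m=\Theta(m^k)$ for an integer $k=k(\H)\le d$.
\end{enumerate}
We do not settle the question of~\cite{AMSY24} for all classes. The results show that a class with $\CD(\H)\ge Rd$ must have VC dimension exponential in $R$.

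\paragraph{Organization.}
Section~\ref{sec:main} states the theorems and outlines the arguments, and Section~\ref{sec:prelim} fixes notation. The three items above are proved in Sections~\ref{sec:vc}, \ref{sec:positive}, and~\ref{sec:growth}. Section~\ref{sec:future} lists open questions. An example and two calculations appear in Appendix~\ref{app:proofs}.

\section{Main Results}\label{sec:main}

We write $\LD(\H)$ and $\VC(\H)$ for the Littlestone and VC dimensions. The symbol $\log$ denotes the base-$2$ logarithm.

\subsection{Clique Numbers and Dimensions}

\begin{theorem}[Clique Number]\label{thm:main}
Let $d,v\ge1$ be integers, and let $\H$ be a class with $\LD(\H)\le d$ and $\VC(\H)\le v$. Then for every $m\ge d$,
\[\omega_m\le\Bigl(\frac{2700\,v\,m}{d}\Bigr)^{d}.\]
\end{theorem}

This is smaller than $(2m+1)^d$ whenever $v\le d/1350$, by a factor of at least $(d/(1350v))^d$. The next lemma shows that the dependence on $m$ and $d$ cannot be improved.

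\begin{lemma}[Tightness]\label{l:tight}
For every $d\ge1$ there is a class with $\VC(\H)=1$ and $\LD(\H)=d$ such that $\omega_m\ge\binom md\ge(m/d)^d$ for all $m\ge d$.
\end{lemma}

Comparing Theorem~\ref{thm:main} with $2^m$ bounds the clique dimension.

\begin{theorem}[Clique Dimension]\label{thm:cd}
Let $1\le\LD(\H)<\infty$ and put $L=\log(2700\,\VC(\H))$. Then
\[\LD(\H)\le\CD(\H)\le(L+\log L+1)\cdot\LD(\H).\]
In particular, $\CD(\H)=\Theta(\LD(\H))$ for classes of bounded VC dimension.
\end{theorem}

The assumption on the VC dimension can be weakened, at the price of a larger power of $m/d$. For $T\subseteq\X$, let $\H_{T\to1}$ consist of the concepts in $\H$ that label all points of $T$ by $1$.

\begin{theorem}[VC Dimension after Positive Examples]\label{thm:positive}
Let $d,v\ge1$ be integers.
\begin{enumerate}
\item Suppose that $\LD(\H)\le d$, and that every nonempty $\H_{T\to1}$ with $|T|=d$ has VC dimension at most $v$. Then $\CD(\H)=O(d\log(2v))$, and for every $m\ge d$,
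\[\omega_m\le3\Bigl(\frac{em}{d}\Bigr)^{3d}\Bigl(\frac{2700\,v\,m}{d}\Bigr)^{d}.\]
\item Suppose that every two distinct concepts in $\H$ have fewer than $d$ positive points in common. Then $\CD(\H)<19d$, and $\omega_m\le3(em/d)^{3d}$ for every $m\ge d$.
\end{enumerate}
\end{theorem}

For example, the second item applies to the graphs of the polynomials of degree less than $d$ over $\mathbb Q$, a class with $\VC(\H)=\LD(\H)=d$. The label $1$ has no special role, since flipping all labels on a fixed set of points changes neither the dimensions nor the isomorphism type of $G_m(\H)$.

\subsubsection{Theorems~\ref{thm:main} and~\ref{thm:positive}: Technical Overview}

The proof of~\eqref{eq:old} repeatedly finds a point that appears with each label in an $\Omega(1/m)$ fraction of the clique. For a single step this fraction is optimal, even when $v=1$, so we account for all steps together.

We choose a random dataset from the clique and identify it by querying a concept that realizes it. The answers carry a total entropy of $\ln N$, where $N$ is the size of the clique, and at most $d$ of them lower the Littlestone dimension. If both answers to every query had probability at least $1/K$, it would follow that $N\le(eK)^d$. We aim for $K\approx vm/d$, and so we must control the entropy that comes from less balanced queries.

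Suppose that no point is sufficiently balanced. The datasets still contradict each other, so there is a $K'>K$ and a set $U$ of at most $K'^2$ points with two properties. Every point of $U$ is $1/K'$-balanced, and an average dataset spends nearly $K'$ of its $m$ examples on $U$. We call $U$ a \emph{block}. The examples can pay for only about $m/K'$ disjoint blocks. By the SSP lemma, all the queries ever made inside a block reveal $O(v\log K')$ entropy in total. Summing over dyadic values of $K'$ gives Theorem~\ref{thm:main}.

For Theorem~\ref{thm:positive} we find $d$ positive points in one step, at a cost of $(m/d)^{O(d)}$ in the size of the clique. If this were impossible, many datasets would share only a few positive points with each other's supports. We represent these datasets by short orthogonal vectors that all correlate with one fixed vector, and Bessel's inequality limits their number.

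\subsection{The Dichotomy: Order of Growth}

The exponent $d$ is optimal in the worst case, but it can be far from the truth for a given class. For instance, $\omega_m$ is bounded when $\H$ is finite. The following theorem gives the order of growth for every class.

\begin{theorem}[Order of Growth]\label{thm:growth}
Every nonempty class $\H$ satisfies exactly one of the following:
\begin{enumerate}
\item $\omega_m=2^m$ for all $m$.
\item There are an integer $0\le k\le\LD(\H)$ and a constant $c=c(\H)$ such that for all $m$,
\[(m/k)^k\le\omega_m\le c\,m^k.\]
For $k=0$ the lower bound is read as $1$.
\end{enumerate}
\end{theorem}

Thus rates such as $m^{3/2}$ or $m\log m$ never occur. The integer $k$ is a set-system version of Shelah's local $\omega$-rank~\cite{She90}. The analogous integrality statement for branches of decision trees is due to Bhaskar~\cite{Bha21}, whose preprint also credits an independent proof by Freitag and Mubayi. To pass to arbitrary cliques, we combine Shelah's rank and multiplicity with the balanced point lemma of~\cite{AMSY24}.

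\section{Preliminaries}\label{sec:prelim}

\subsection{Learning}

An \emph{example} is a pair $(x,b)\in\X\times\{0,1\}$, and a \emph{dataset} is a finite sequence of examples, with repetitions allowed. The set of points appearing in a dataset $S$ is $\supp(S)$. For a class $\V$ and a set of examples $A$, let $\V_A$ be the set of concepts in $\V$ that agree with $A$. We call $A$ \emph{realizable} by $\V$ if $\V_A\ne\emptyset$, and we abbreviate $\V_{\{(x,b)\}}$ to $\V_{x\to b}$.

\paragraph{VC Dimension.}
$\VC(\H)$ is the supremum of the sizes of the finite sets on which $\H$ realizes all labelings. We use the SSP lemma~\cite{Sau72} in the following form: if $\VC(\H)\le v$, then $\H$ realizes at most $(|U|+1)^v$ labelings of any finite set $U$.

\paragraph{Littlestone Dimension.}
Consider a complete binary tree with a point of $\X$ at each internal node, whose two outgoing edges carry the labels $0$ and $1$. The tree is \emph{shattered} if the examples along each branch are realizable. $\LD(\H)$ is the supremum of the depths of shattered trees~\cite{Lit88}. It does not increase when passing to a subclass. If $\LD(\V)<\infty$ and both $\V_{x\to0}$ and $\V_{x\to1}$ are nonempty, then
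\begin{equation}\label{eq:soa}
\min\{\LD(\V_{x\to0}),\LD(\V_{x\to1})\}<\LD(\V).
\end{equation}
Otherwise, two shattered trees could be joined under the root $x$ to form a deeper one.

\paragraph{Entropy.}
We denote Shannon entropy by $\Ent$ and mutual information by $I$, both with natural logarithms. A bit that takes one of its values with probability $\pi\in(0,1)$ has entropy
\begin{equation}\label{eq:bit}
\pi\ln\frac1\pi+(1-\pi)\ln\frac1{1-\pi}\le\pi\ln\frac e\pi.
\end{equation}

\subsection{The Contradiction Graph: Basic Facts}

We write $\omega_m(\V)$ when the class needs to be specified. To bound $\omega_m$ from above it suffices to consider finite cliques, so all cliques below are finite. Pairwise contradicting realizable sets of at most $m$ examples yield a clique of the same size in $G_m$, by repeating examples.

For a nonempty clique $F$ in $G_m(\H)$, let $p_F(x,b)$ be the fraction of its datasets that contain $(x,b)$. Define the \emph{weight} and the \emph{balance} of a point $x$ by
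\[w_F(x)=p_F(x,0)+p_F(x,1),\qquad \beta_F(x)=\min\{p_F(x,0),p_F(x,1)\}.\]
For $U\subseteq\X$, the sum $w_F(U)=\sum_{x\in U}w_F(x)$ is the average of $|\supp(S)\cap U|$ over $S\in F$. In particular, $w_F(\X)\le m$.

Two independent uniform members of $F$ contradict each other unless they coincide. A union bound over the point of contradiction gives
\begin{equation}\label{eq:cover}
1-\frac1{|F|}\le\sum_x2\,p_F(x,0)\,p_F(x,1)\le2\sum_x\beta_F(x)\,w_F(x).
\end{equation}
The right-hand side is at most $2m\max_x\beta_F(x)$. This recovers the following lemma of~\cite{AMSY24}; see also~\cite{CIR26} for a derivation through biclique covers.

\begin{lemma}[Balanced Point~\cite{AMSY24}]\label{l:balanced}
For every clique of size $N\ge2$ in $G_m(\H)$ there is a point $x$ such that each of $(x,0)$ and $(x,1)$ lies in at least $(N-1)/(2m)$ of its datasets.
\end{lemma}

\section{Cliques and the VC Dimension}\label{sec:vc}

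This section proves Theorems~\ref{thm:main} and~\ref{thm:cd}. Fix a real number $K\ge2$, to be chosen at the end, and set
\[K_j=2^jK\quad(j\ge0),\qquad W_j=\frac{K_j}{8j(j+1)}\quad(j\ge1).\]
The first lemma finds a block in any clique that has no well-balanced point.

\begin{lemma}[Finding a Block]\label{l:block}
Let $F$ be a clique with $|F|\ge2$ such that $\beta_F(x)<1/K$ for all $x$. Then there are $j\ge1$ and a nonempty set $U\subseteq\X$ such that
\begin{itemize}
\item[(i)] $\beta_F(x)\ge1/K_j$ for all $x\in U$,
\item[(ii)] $w_F(U)\ge W_j$, and
\item[(iii)] $|U|+1\le K_j^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The finite sets $X_j=\{x:1/K_j\le\beta_F(x)<2/K_j\}$, for $j\ge1$, partition the points of positive balance. By~\eqref{eq:cover},
\[\sum_{j\ge1}\frac{w_F(X_j)}{K_j}\ge\frac12\sum_x\beta_F(x)w_F(x)\ge\frac18=\sum_{j\ge1}\frac{W_j}{K_j}.\]
Hence $w_F(X_j)\ge W_j$ for some $j$. Let $U$ be an inclusion-minimal subset of $X_j$ with $w_F(U)\ge W_j$. It is nonempty and satisfies (i) and (ii). Every point of $U$ has weight at least $1/K_j$, so minimality gives $(|U|-1)/K_j<W_j\le K_j/16$. Since $K_j\ge4$, we get $|U|+1<K_j^2/16+2\le K_j^2$.
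\end{proof}

\subsection{A Decision Tree for the Clique}

Let $\H$ be as in Theorem~\ref{thm:main}, and let $C$ be a clique of size $N\ge2$ in $G_m(\H)$. For each $S\in C$ fix a concept $h_S\in\H$ that realizes $S$.

We build a binary tree from the root down. Each node $u$ holds a nonempty subclique $F_u$, and the root holds $C$. If $|F_u|=1$, then $u$ is a leaf. Otherwise $u$ \emph{queries} a point $x_u$, and its children $u0,u1$ hold
\[F_{ub}=\{S\in F_u:h_S(x_u)=b\}.\]
Every internal node also receives a \emph{scale} $j\ge0$. Some nodes \emph{open a block}, which is a pair $(j,U)$.

\begin{tcolorbox}[colframe=gray!80!black,title=Choosing the Query at a Node $u$]
Use the first rule that applies, breaking ties arbitrarily.
\begin{enumerate}
\item If some $x$ has $\beta_{F_u}(x)\ge1/K_0$, query $x$. The scale of $u$ is $0$.
\item If a proper ancestor of $u$ opened a block $(j,U)$, and some $x\in U$ has $\beta_{F_u}(x)\ge1/K_j$, query $x$. The scale of $u$ is $j$.
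\item Apply Lemma~\ref{l:block} to $F_u$, open the resulting block $(j,U)$, and query any $x\in U$. The scale of $u$ is $j$.
\end{enumerate}
\end{tcolorbox}

Rule 3 is reached only when Rule 1 fails, so Lemma~\ref{l:block} applies. A node $u$ of scale $j$ always has $\beta_{F_u}(x_u)\ge1/K_j$. Since $h_S$ realizes $S$, it follows that
\begin{equation}\label{eq:children}
|F_{u0}|,\ |F_{u1}|\ \ge\ |F_u|/K_j.
\end{equation}
In particular, both children hold nonempty proper subsets of $F_u$, and the tree is finite.

From now on $S$ is uniform in $C$. Let $P_u=|F_u|/N$ be the probability that $S$ reaches $u$. For an internal node $u$, let
\[\eta_u=\Ent\bigl(h_S(x_u)\mid S\in F_u\bigr)\]
be the entropy of the answer at $u$.

Let $Y$ be any function of $S$, and put $f(u)=P_u\Ent(Y\mid S\in F_u)$. Then $f$ vanishes at the leaves, and at an internal node
\[f(u)-f(u0)-f(u1)=P_u\,I\bigl(Y;h_S(x_u)\mid S\in F_u\bigr).\]
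Write $u\succeq a$ if $u$ is an internal node of the subtree rooted at $a$, including $a$ itself. Telescoping gives
\begin{equation}\label{eq:chain}
P_a\Ent(Y\mid S\in F_a)=\sum_{u\succeq a}P_u\,I\bigl(Y;h_S(x_u)\mid S\in F_u\bigr).
\end{equation}
All terms on the right are nonnegative. The term of $u$ equals $P_u\eta_u$ whenever $Y$ determines $h_S(x_u)$. Taking $Y=S$ and letting $a$ be the root, we obtain
\begin{equation}\label{eq:total}
\ln N=\sum_uP_u\eta_u.
\end{equation}

\subsection{The Entropy at Each Scale}

For $j\ge1$, let $B_j$ be the set of nodes that open a block of scale $j$. For $a\in B_j$, denote this block by $(j,U_a)$. We first bound the expected number of such blocks on the path of $S$.

\begin{claim}\label{clm:count}
For every $j\ge1$, we have $\sum_{a\in B_j}P_a\le m/W_j$.
\end{claim}

\begin{proof}
Let $a,a'\in B_j$, with $a$ a proper ancestor of $a'$. Every $x\in U_{a'}$ has $\beta_{F_{a'}}(x)\ge1/K_j$. No point of $U_a$ has this property, because Rule 2 failed at $a'$. Hence the blocks of scale $j$ along any one branch are pairwise disjoint. By Lemma~\ref{l:block}(ii),
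\[W_j\sum_{a\in B_j}P_a\le\sum_{a\in B_j}P_a\,w_{F_a}(U_a)
=\mathbb E\Bigl[\sum_{a\in B_j:\,S\in F_a}|\supp(S)\cap U_a|\Bigr]\le m.\qedhere\]
\end{proof}

Let $E_j$ be the sum of $P_u\eta_u$ over the nodes of scale $j$. The next claim is the only step that uses the VC dimension.

\begin{claim}\label{clm:scale}
For every $j\ge1$, we have $E_j\le2vm\ln(K_j)/W_j$.
\end{claim}

\begin{proof}
Fix $a\in B_j$, and let $Y$ be the restriction of $h_S$ to $U_a$. By the SSP lemma and Lemma~\ref{l:block}(iii), $Y$ takes at most $K_j^{2v}$ values. It determines the answer to every query in $U_a$, so~\eqref{eq:chain} yields
\[\sum_{u\succeq a:\ x_u\in U_a}P_u\eta_u\le P_a\Ent(Y\mid S\in F_a)\le P_a\cdot2v\ln K_j.\]
By Rules 2 and 3, every node of scale $j$ appears on the left-hand side for at least one $a\in B_j$. Now sum over $a\in B_j$ and apply Claim~\ref{clm:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
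Let $\V^u=\{h_S:S\in F_u\}$. By~\eqref{eq:soa}, every internal node $u$ has a child $ub$ with $\LD(\V^{ub})<\LD(\V^u)$. Mark the edge to one such child, and let $\pi_u=|F_{ub}|/|F_u|$. The marked edges play the role of the mistakes of Littlestone's algorithm~\cite{Lit88}. Along a branch, the Littlestone dimension starts at a value at most $d$, never increases, and ends at $0$. Hence each branch has at most $d$ marked edges. Taking the expectation over the branch of $S$,
\begin{equation}\label{eq:marked}
\sum_uP_u\pi_u\le d.
\end{equation}

Let $u$ have scale $j\ge0$. By~\eqref{eq:children} we have $\pi_u\ge1/K_j$, so~\eqref{eq:bit} gives $\eta_u\le\pi_u\ln(eK_j)$. Since $\ln(eK_j)=\ln(eK)+j\ln2$,
\[\eta_u=\frac{\ln(eK)}{\ln(eK_j)}\,\eta_u+\frac{j\ln2}{\ln(eK_j)}\,\eta_u
\le\pi_u\ln(eK)+\frac{j\ln2}{\ln K_j}\,\eta_u.\]
Multiply by $P_u$ and sum over the internal nodes:
\begin{align*}
\ln N&\le d\ln(eK)+\sum_{j\ge1}\frac{j\ln2}{\ln K_j}\,E_j &&\text{by \eqref{eq:total} and \eqref{eq:marked}}\\
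&\le d\ln(eK)+16\ln2\cdot\frac{vm}{K}\sum_{j\ge1}\frac{j^2(j+1)}{2^j} &&\text{by Claim~\ref{clm:scale}}\\
&\le d\ln(eK)+\frac{355\,vm}{K}.
\end{align*}
The last line uses $\sum_{j\ge1}j^32^{-j}=26$, $\sum_{j\ge1}j^22^{-j}=6$, and $512\ln2<355$.

Choose $K=355\,vm/d$, which is at least $2$ because $m\ge d$. Then $N\le(e^2K)^d$, and the theorem follows from $355e^2<2700$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cd}]
Let $d=\LD(\H)$. The branches of a shattered tree form a clique, so $\CD(\H)\ge d$, as observed in~\cite{AMSY24}. Since $d\ge1$, we also have $1\le\VC(\H)\le d$, and thus $L>11$. By Theorem~\ref{thm:main}, $m=\CD(\H)$ is finite and $2^m\le(2^Lm/d)^d$. For $q=m/d$ this reads
\[q\le L+\log q.\]
If $q\ge2L$, then $\log q<q/2$, and the inequality gives $q<2L$, a contradiction. Therefore $q<2L$, and so $q\le L+\log(2L)$.
\end{proof}

\section{Cliques and Common Positive Points}\label{sec:positive}

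We derive Theorem~\ref{thm:positive} from the following lemma, which makes no assumption on the dimensions of the class. Its proof uses Lov\'asz's method of orthogonal representations~\cite{Lov79}. The vectors are truncated Fourier expansions with respect to a biased product measure, the measure that underlies Tuza's inequality~\cite{Tuz87}.

\begin{lemma}[Many Positive Points at Once]\label{l:batch}
Let $1\le t\le m$ and $M\ge1$. Let $C$ be a clique in $G_m(\H)$, and for each $S\in C$ let $h_S\in\H$ realize $S$. Suppose that for every set $T$ of $t$ points, at most $M$ datasets $S\in C$ have $h_S\in\H_{T\to1}$. Then
\[|C|\le3M\Bigl(\frac{em}{t}\Bigr)^{3t}.\]
\end{lemma}

\begin{proof}
We first pass to a subclique. For distinct $S,S'\in C$, draw an arc from $S$ to $S'$ if $h_{S'}$ has at least $t$ positive points in $\supp(S)$. Every out-degree is at most $D=M\binom mt$, so the underlying undirected graph has average degree at most $2D$. By Tur\'an's theorem, some $C'\subseteq C$ spans no arc and satisfies
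\begin{equation}\label{eq:turan}
|C|\le(2D+1)\,|C'|\le3M\Bigl(\frac{em}{t}\Bigr)^t|C'|.
\end{equation}

Put $\lambda=t/m\le1$. For $S\in C'$, let $S^+$ and $S^-$ be the sets of points that $S$ labels by $1$ and by~$0$, respectively. Define $\phi_S(x)=-\lambda^{-1/2}$ on $S^+$ and $\phi_S(x)=\lambda^{1/2}$ on $S^-$. Let $z_S$ be the finitely supported vector, indexed by the finite sets $R\subseteq\X$, given by
\[z_S(R)=\begin{cases}\prod_{x\in R}\phi_S(x)&\text{if $R\subseteq\supp(S)$ and $|R\cap S^+|\le t$,}\\[2pt]0&\text{otherwise.}\end{cases}\]
Then $z_S(\emptyset)=1$, and
\[\|z_S\|^2=(1+\lambda)^{|S^-|}\sum_{i=0}^t\binom{|S^+|}{i}\lambda^{-i}
\le e^t\Bigl(\frac mt\Bigr)^t\sum_{i=0}^t\binom mi\le\Bigl(\frac{em}{t}\Bigr)^{2t}.\]

Let $S,S'\in C'$ be distinct, and let $O=\supp(S)\cap\supp(S')$. There is no arc between $S$ and $S'$ in either direction, so each of them labels fewer than $t$ points of $O$ by $1$. Thus no subset of $O$ is truncated in either vector, and
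\[\langle z_S,z_{S'}\rangle=\sum_{R\subseteq O}\prod_{x\in R}\phi_S(x)\phi_{S'}(x)=\prod_{x\in O}\bigl(1+\phi_S(x)\phi_{S'}(x)\bigr)=0.\]
The last equality holds because $\phi_S(x)\phi_{S'}(x)=-1$ at a point where $S$ and $S'$ contradict each other.

The vectors $z_S$ are therefore pairwise orthogonal. Bessel's inequality, applied to the unit vector of the coordinate $\emptyset$, gives $\sum_{S\in C'}\|z_S\|^{-2}\le1$. Hence $|C'|\le(em/t)^{2t}$, and~\eqref{eq:turan} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Let $m\ge d$, let $C$ be a clique in $G_m(\H)$, and choose a concept $h_S\in\H$ realizing each $S\in C$. For a set $T$ of $d$ points, the datasets with $h_S\in\H_{T\to1}$ form a clique in $G_m(\H_{T\to1})$.

In the first item, Theorem~\ref{thm:main} bounds the size of this clique by $M=(2700\,vm/d)^d$. In the second item, $\H_{T\to1}$ contains at most one concept. One concept cannot realize two contradicting datasets, so we may take $M=1$. In both cases Lemma~\ref{l:batch} with $t=d$ gives the stated bound on $\omega_m$. The bounds on $\CD(\H)$ follow by comparison with $2^m$; see Appendix~\ref{app:calc}.
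\end{proof}

\section{Cliques and Rank}\label{sec:growth}

This section proves Theorem~\ref{thm:growth}. The following definition is Shelah's local rank~\cite{She90}, written for concept classes.

\begin{definition}[Rank]
Let $t\ge2$ be an integer. We write $\rk_t(\V)\ge0$ if $\V\ne\emptyset$. We write $\rk_t(\V)\ge r+1$ if there are pairwise contradicting finite sets of examples $A_1,\dots,A_t$ with $\rk_t(\V_{A_i})\ge r$ for all $i$. For nonempty $\V$, the rank $\rk_t(\V)$ is the supremum of the $r$ with $\rk_t(\V)\ge r$.
\end{definition}

By induction on $r$, the condition $\rk_t(\V)\ge r$ is preserved when $\V$ is enlarged or $t$ is decreased. In particular, the condition for $r+1$ implies the condition for $r$. Induction also gives $\rk_2(\V)\le\LD(\V)$: if $A_1$ and $A_2$ contradict each other at $x$, then one of $\V_{A_1},\V_{A_2}$ is contained in $\V_{x\to0}$ and the other in $\V_{x\to1}$.

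\begin{lemma}[Large rank $\to$ large cliques]\label{l:lower}
If $\rk_t(\V)\ge r$, then $\V$ realizes $t^r$ pairwise contradicting sets of at most $r(t-1)$ examples each.
\end{lemma}

\begin{proof}
For $r=0$ take the empty set. For $r\ge1$, let $A_1,\dots,A_t$ witness the rank. Choose one point of contradiction for each pair of these sets. Keep in $A_i$ only its examples at the points chosen for the $t-1$ pairs involving $i$. The sets still contradict each other, and the classes $\V_{A_i}$ can only grow, so they still have rank at least $r-1$.

By induction, each $\V_{A_i}$ realizes $t^{r-1}$ pairwise contradicting sets of at most $(r-1)(t-1)$ examples. Add $A_i$ to each of them, and collect the resulting sets over all $i$.
\end{proof}

\begin{lemma}[Small rank $\to$ small cliques]\label{l:upper}
If $\V\ne\emptyset$ and $\rk_t(\V)=r<\infty$, then for all $m$,
\[\omega_m(\V)\le(t-1)^{r+1}(2m+1)^r.\]
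\end{lemma}

\begin{proof}
Fix $t$ and $m$. For a nonempty class $\V$ of finite rank $r$, define its \emph{multiplicity} $\mult(\V)$ as the largest number of pairwise contradicting finite sets of examples $A$ with $\rk_t(\V_A)\ge r$. Taking $A=\emptyset$ shows that $\mult(\V)\ge1$, and the definition of rank gives $\mult(\V)\le t-1$. Put $Q=(t-1)(2m+1)$. It suffices to prove that
\[\omega_m(\V)\le\mult(\V)\,Q^r.\]
We use induction on the pair $(r,\mult(\V))$, ordered lexicographically.

Consider a clique of size $N$ in $G_m(\V)$. We may assume that $N\ge2$. Let $x$ be given by Lemma~\ref{l:balanced}, and let $N_b$ be the number of datasets in the clique that contain $(x,b)$. Then $N_b\ge1$, so both classes $\V_{x\to b}$ are nonempty. Moreover, for each $b\in\{0,1\}$,
\[N\le2mN_b+1\le(2m+1)N_b\le(2m+1)\,\omega_m(\V_{x\to b}).\]
If one of the two classes has rank less than $r$, the induction hypothesis gives $N\le(2m+1)(t-1)Q^{r-1}=Q^r$.

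Otherwise both classes have rank $r$. Adding $(x,b)$ to each set that witnesses the multiplicity of $\V_{x\to b}$ shows that
\[\mult(\V_{x\to0})+\mult(\V_{x\to1})\le\mult(\V).\]
Both classes thus have smaller multiplicity than $\V$, and the induction hypothesis applies to them. Every dataset in the clique is realizable by at least one of them. Hence
\[N\le\omega_m(\V_{x\to0})+\omega_m(\V_{x\to1})\le\mult(\V)\,Q^r.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
The two items exclude each other. If $\LD(\H)=\infty$, then shattered trees give $\omega_m\ge2^m$ for all $m$. The inequality $\omega_m\le2^m$ holds for every class~\cite{AMSY24}, so the first item holds.

If $\LD(\H)<\infty$, define
\[k=\min_{t\ge2}\rk_t(\H)\le\LD(\H).\]
Lemma~\ref{l:upper}, applied with a minimizing $t$, gives $\omega_m\le c\,m^k$ for $c=3^k(t-1)^{k+1}$.

The lower bound is trivial if $k=0$ or $m<k$. Otherwise let $s=\lfloor m/k\rfloor+1\ge2$. Then $\rk_s(\H)\ge k$ and $k(s-1)\le m$, so Lemma~\ref{l:lower} gives $\omega_m\ge s^k\ge(m/k)^k$.
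\end{proof}

\section{Future Work and Open Questions}\label{sec:future}

\paragraph{Removing the VC Dimension.}
We know of no class that requires the factor $v$ in Theorem~\ref{thm:main}.

\begin{question}
Is there an absolute constant $c$ such that $\omega_m\le(2m/d)^{cd}$ whenever $1\le d=\LD(\H)\le m$?
\end{question}

A positive answer would give $\CD(\H)=\Theta(\LD(\H))$ for all classes. Lemma~\ref{l:batch} finds $d$ positive points at the desired cost, but some of these points may be implied by the others, so fixing them need not lower the Littlestone dimension by much.

\paragraph{The Leading Coefficient.}
The two bounds in Theorem~\ref{thm:growth} differ by a factor that depends on the class.

\begin{question}
Does $\omega_m/m^k$ converge for every class of finite Littlestone dimension?
\end{question}

\appendix

\section{Additional Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{l:tight} [Tightness]}

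\begin{proof}
Let $\X$ be the set of finite binary strings. For each infinite binary sequence $\sigma$ with at most $d$ ones, let $h_\sigma(x)=1$ exactly when the string $x1$ is a prefix of $\sigma$. Let $\H$ consist of these concepts.

For any two points $x,x'$, the classes $\H_{x\to1}$ and $\H_{x'\to1}$ are nested or disjoint. No pair of points is therefore shattered, and since $|\H|\ge2$, we have $\VC(\H)=1$. Every concept has at most $d$ positive points, and the all-ones branch of a shattered tree consists of distinct points. Hence $\LD(\H)\le d$.

For $\tau\in\{0,1\}^m$ with at most $d$ ones, consider the dataset whose $i$th example is $(\tau_1\cdots\tau_{i-1},\,\tau_i)$. It is realized by $h_\sigma$, where $\sigma$ is $\tau$ followed by zeros. The datasets of two distinct strings contradict each other at their longest common prefix. Thus $\omega_m\ge\sum_{i\le d}\binom mi\ge\binom md$. For $m=d$, these datasets are the branches of a shattered tree of depth $d$, so $\LD(\H)=d$.
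\end{proof}

\subsection{The Dimension Bounds in Theorem~\ref{thm:positive}}\label{app:calc}

\begin{proof}
Suppose that $\omega_m=2^m$ for some $m\ge d$, and put $q=m/d$. It suffices to bound $q$.

In the first item, taking $d$th roots gives $2^q\le3(eq)^3\cdot2700\,vq$. Hence $q\le\log v+4\log q+18$. For $q\ge64$ we have $4\log q\le q/2$, and so $q\le\max\{64,\ 2\log v+36\}$.

In the second item we get $2^q\le3(eq)^3$. This fails at $q=19$, since $3(19e)^3<414000<2^{19}$. The ratio $2^q/q^3$ increases for $q\ge19$, so it fails for all larger $q$ as well. Therefore $q<19$.
\end{proof}

\end{document}
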